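# Unconditional Stability and Twinned Mobilities in Inverse Potential Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a small density misfit forces recovery of the mobility map in an inverse potential mean-field game, when candidate mobilities are only measurable and bounded above and below. We show that the density acts as a power-density measurement, and we prove a rigidity estimate for such measurements in every dimension $d$. As a result, $d(d+1)/2$ nondegenerate instances give a Hölder bound on the mobility error in terms of the $L^1$ density misfit, with no smoothness prior or regularization. In two dimensions, one instance satisfying an explicit condition already gives stability. For flows confined to one or two directions, stability can fail. In particular, for unidirectional flows, mobilities modeled on martensitic twins have a prescribed relative error almost everywhere and arbitrarily small misfit.

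## 1. Introduction

In a potential mean-field game (MFG), the equilibrium density minimizes a convex action whose kinetic part is weighted by a spatial mobility map [7]. Inverse MFGs ask for this map, or for other costs, given observations of the population [11, 25]. Liu, Chow, and Wu Fung [20] fit a neural mobility to observed densities by unregularized least squares, differentiating through the last iterations of a primal-dual solver.

Most of their reconstructions are accurate. Their appendix, however, records a run with loss $8.5\times10^{-9}$ and mobility error $47.6\%$. We ask when the model itself permits this: *does a small density misfit force the mobility to be correct, if nothing limits its oscillation?*

Uniqueness theorems for inverse MFGs [18, 19] do not answer this question, because the class of bounded mobilities is not compact. The Carleman-based stability estimates of [15, 16] concern other coefficients of second-order games, use value-function data, and assume a priori bounds in strong norms. Homogenization suggests a negative answer, since rapidly oscillating coefficients can imitate smooth ones [24].

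We show that the answer depends on the directions of the flow. The Hamilton–Jacobi equation ties $\log\rho$ to $c|\nabla\phi|^2$, the *power density* measured in acousto-electric tomography. For that problem, the linearization with one measurement is hyperbolic, and in the plane two directions that are neither parallel nor orthogonal make it elliptic [4, 17]. Nonlinear stability is known for data compared in $W^{1,\infty}$ [5]. We need an estimate for measurable coefficients and $L^1$ data, and in this regime two such directions no longer suffice.

### 1.1. Contributions

- We prove Hölder stability over all bounded measurable mobilities from $d(d+1)/2$ nondegenerate instances, observed on any final time window (Theorem 4.1). To our knowledge, this is the first stability estimate for an MFG mobility without a compactness prior.
- In two dimensions, we prove stability from a single instance, under a condition that can be read from the data (Theorem 4.2). The hypotheses of both theorems can be met for every analytic true mobility (Proposition 4.3).
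- We construct mobilities with fixed error and vanishing misfit for flows in one or two directions (Theorem 5.2). Thus the three directions that Theorem 4.1 requires in the plane cannot be reduced to two.

## 2. Setup and Duality

### 2.1. Mean-Field Game Formulation

We use the continuous model of [20] on $\Omega=\mathbb R^d/\mathbb Z^d$. A box with no-flux boundary conditions reduces to this case by even reflection. Fix $T,\gamma_I,\gamma_T>0$ and $0<c_{\min}<c_{\max}$, and let
$$\mathcal C:=\{c\text{ measurable}:\ c_{\min}\le c\le c_{\max}\}.$$
An *instance* is a pair $(\mu_0,\mu_1)$ of smooth positive probability densities. For $c\in\mathcal C$, the forward problem is to minimize
$$f_c(\rho,m)=\int_0^T\!\!\int_\Omega\Big(\frac{|m|^2}{2c\rho}+\gamma_I\rho\log\rho\Big)+\gamma_T\int_\Omega\rho(T)\log\frac{\rho(T)}{\mu_1}\tag{2.1}$$
over integrable $\rho\ge0$ and $m$ with $\partial_t\rho+\nabla\cdot m=0$ and $\rho(0)=\mu_0$.

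The entropy terms and the Cauchy–Schwarz inequality make the sublevel sets weakly compact in $L^1$, so a minimizer exists. Its density $\rho_c$ is unique by strict convexity. The three terms of (2.1) have nonnegative spatial integrals, and comparison with $(\mu_0,0)$ bounds each of them at the minimizer, uniformly in $c$.

### 2.2. Inverse Problem Formulation

Let $N$ instances share a true mobility $c_\star\in\mathcal C$. We omit the instance index $j$ when possible.

**Assumption 2.1 (Regularity of the ground truth).** The map $c_\star$ is smooth, and each instance has a smooth solution $(\rho_\star,\phi_\star)$ on $\Omega\times[0,T]$, with $\rho_\star>0$, of
$$\begin{aligned}-\partial_t\phi+\tfrac12c_\star|\nabla\phi|^2&=\gamma_I\log\rho,&\qquad \phi(T)&=\gamma_T\log(\rho(T)/\mu_1),\\ \partial_t\rho-\nabla\cdot(c_\star\rho\nabla\phi)&=0,&\rho(0)&=\mu_0.\end{aligned}\tag{2.2}$$

This assumption is in force throughout. It places no restriction on a candidate $c$ or on $\rho_c$. We write $g:=\phi_\star(T)$, which is determined by $\rho_\star(T)$ and $\mu_1$. For a fixed $t_0\in[0,T)$, define the misfit
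$$\mathcal D(c):=\sum_{j=1}^N\|\rho_c^j-\rho_\star^j\|_{L^1(\Omega\times(t_0,T))}.$$

**Definition 2.2.** The inverse problem is *unconditionally stable* if $c_n\in\mathcal C$ and $\mathcal D(c_n)\to0$ imply $\|c_n-c_\star\|_{L^1}\to0$.

Constants $C$ may depend on the ground truth and the fixed parameters, but never on the candidate $c$.

### 2.3. A Duality Identity

Let $f_c^a$ denote (2.1) with the time integral restricted to $[a,T]$. The following is a form of the standard duality computation [7].

**Lemma 2.3 (Gap identity).** *Let $\psi$ and $\varrho>0$ be Lipschitz, with each $\varrho(t)$ a probability density, and set*
$$R=\tfrac c2|\nabla\psi|^2-\partial_t\psi-\gamma_I\log\varrho,\qquad S=\psi(T)-\gamma_T\log(\varrho(T)/\mu_1).$$
*Every unit-mass, finite-cost solution of the continuity equation on $[a,T]$ satisfies*
$$f_c^a(\rho,m)=\int\psi(a)\rho(a)-\int_a^T\!\!\int\rho R-\int\rho(T)S+\mathcal G(\rho,m),\tag{2.3}$$
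*where*
$$\mathcal G=\int_a^T\!\!\int\frac{|m+c\rho\nabla\psi|^2}{2c\rho}+\gamma_I\int_a^T\mathrm{KL}(\rho(t)|\varrho(t))\,dt+\gamma_T\mathrm{KL}(\rho(T)|\varrho(T))\ge0.$$
*If $\rho$ is bounded and $m\in L^2$, the identity also holds for $\psi\in C^1([a,T];H^1)$.*

*Proof.* Expand the square and use $\iint(\rho\,\partial_t\psi+m\cdot\nabla\psi)=\int\psi(T)\rho(T)-\int\psi(a)\rho(a)$. In both cases this formula follows by mollifying $\psi$. ∎

Taking $(\varrho,\psi)=(\rho_\star,\phi_\star)$ shows that $\rho_{c_\star}=\rho_\star$.

## 3. Power-Density Structure and Rigidity

We first replace the forward game by a linear elliptic equation with an approximate constraint on its power density. We then show that enough such constraints prevent oscillation, and that a nonoscillating mobility is identified at the terminal time.

### 3.1. Power-Density Form of the Misfit

For $c\in\mathcal C$, let $u_c(t)\in H^1(\Omega)$ solve
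$$\nabla\cdot\big(c\rho_\star(t)\nabla u_c(t)\big)=\partial_t\rho_\star(t),\qquad\int u_c(t)=\int g.\tag{3.1}$$
Define
$$H_c(t):=2\big(\partial_tu_c+\gamma_I\log\rho_\star\big)+k_c(t),$$
where the constant $k_c(t)$ gives $H_c(t)$ the same mean as $c|\nabla u_c(t)|^2$. Equation (3.1) can also be written as
$$\nabla\cdot(c\nabla u_c)=\partial_t\log\rho_\star-c\nabla u_c\cdot\nabla\log\rho_\star.\tag{3.2}$$

By Meyers' theorem [21], there is $p>2$, depending only on $d$ and the ellipticity bounds, such that the operator in (3.1) has a uniformly bounded inverse from mean-zero $W^{-1,p}$ to $W^{1,p}/\mathbb R$. Since $c$ does not depend on time, differentiating in $t$ gives
$$\|\partial_t^ku_c(t)\|_{W^{1,p}}+\|\partial_t^kH_c(t)\|_{W^{1,p}}+\|\nabla\cdot(c\nabla u_c(t))\|_{L^p}\le C_k\qquad(k\ge0).\tag{3.3}$$
Put $t_1=(t_0+T)/2$, $t_2=(t_1+T)/2$, and $J=[t_2,T]$.

**Proposition 3.1 (The density measures a power density).** *There is $\alpha_0>0$ such that, if $\mathcal D(c)\le\varepsilon$, then for every instance*
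$$\sup_{t\in J}\big\|c|\nabla u_c(t)|^2-H_c(t)\big\|_{L^1}+\|u_c(T)-g\|_{L^2}\le C\varepsilon^{\alpha_0}.$$

The proof, given in appendix A, shows that $\rho_\star$ nearly minimizes the action for $c$ and takes a first variation there. It needs no regularity of $\rho_c$. By (3.3), the proposition says that $c|\nabla u_c|^2$ is close to a Sobolev function, although both of its factors may oscillate.

### 3.2. Rigidity Without a Sign Condition on the Jacobian

For $v_1,\dots,v_N\in\mathbb R^d$, define
$$\omega(v_1,\dots,v_N):=\min_{A=A^\top,\ |A|=1}\ \max_j|Av_j\cdot v_j|,$$
where $|A|$ is the Frobenius norm. This number is positive exactly when the matrices $v_j\otimes v_j$ span the symmetric matrices. In the plane, this means that three of the vectors are pairwise linearly independent.

**Theorem 3.2 (Rigidity of power densities).** *Let $c_{\min}\le c\le c_{\max}$ be measurable on the ball $B_4\subset\mathbb R^d$. Let $|v_j|\le L$ and $\omega(v_1,\dots,v_N)\ge\omega_0$, where $0<\omega_0\le1$. Suppose that $w_j\in H^1(B_4)$ and $a_j\in\mathbb R$ satisfy, for every $j$,*
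$$\|w_j-v_j\cdot x\|_{L^2(B_4)}+\|\nabla\cdot(c\nabla w_j)\|_{L^2(B_4)}+\big\|c|\nabla w_j|^2-a_j\big\|_{L^1(B_4)}\le\delta\le1.\tag{3.4}$$
*Then there is a constant $c_0$ such that*
$$\|c-c_0\|_{L^1(B_1)}+\sum_j\|\nabla w_j-v_j\|_{L^2(B_1)}\le C\,\omega_0^{-1/2}\delta^{1/4},$$
*where $C$ depends only on $d,N,L,c_{\min},c_{\max}$.*

To prove this, we assemble the $w_j$ into a map $U$ close to the identity, with $c\,DU\,DU^\top$ nearly constant. The equation forces $U$ nearly to preserve Lebesgue measure, so $|\det DU|\ge1$ up to a small error. Hence $|DU|^2\ge d$ up to a small error, and an energy identity gives $DU\approx I$. The sign of $\det DU$ is never used. This matters because corrector Jacobians can change sign in three dimensions [8]. Appendix B contains the full proof.

### 3.3. Identification at the Terminal Time

For $e\in L^\infty(\Omega)$ and $0<r\le1$, let
$$\operatorname{osc}_r(e):=\frac1{|B_r|}\int_\Omega\int_{B_r}|e(x+y)-e(x)|\,dy\,dx.$$
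The next lemma combines a weighted estimate of Alessandrini's type [1] with the DiPerna–Lions commutator [12].

**Lemma 3.3 (Weighted identification).** *If $\nabla\cdot(e\nabla g)=\nabla\cdot V$, then*
$$\int|e||\nabla g|^2\le C\big(r^{-1}\|V\|_{L^1}+\operatorname{osc}_r(e)+r\|e\|_{L^\infty}\big).$$

*Proof.* Let $\zeta_r$ be a standard mollifier and $e_r=\zeta_r*e$. Then
$$\begin{aligned}\nabla\cdot(e_r\nabla g)={}&\nabla\cdot(\zeta_r*V)+(e_r-e)\Delta g+e(\Delta g-\zeta_r*\Delta g)\\&+\int\nabla\zeta_r(x-y)\cdot\big(\nabla g(x)-\nabla g(y)\big)\big(e(y)-e(x)\big)\,dy.\end{aligned}$$
The $L^1$ norm of this expression obeys the stated bound, as does $\|e_r-e\|_{L^1}$. Moreover, $|\nabla\cdot(|e_r|\nabla g)|\le|\nabla\cdot(e_r\nabla g)|$ almost everywhere, and $\int|e_r||\nabla g|^2=-\int g\,\nabla\cdot(|e_r|\nabla g)$. ∎

By (2.2) and (3.1), the lemma applies to
$$e=(c-c_\star)\rho_\star(T),\qquad V=c\rho_\star(T)\nabla\big(g-u_c(T)\big).\tag{3.5}$$
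If $\mathcal D(c)=0$, then $V=0$ by Proposition 3.1, and letting $r\to0$ gives $c=c_\star$ almost everywhere on $\{\nabla g\ne0\}$. Section 5 shows that this uniqueness does not imply stability.

## 4. Unconditional Stability

### 4.1. Hölder Stability from Multiple Instances

Let $\omega(x):=\omega(\nabla g^1(x),\dots,\nabla g^N(x))$ and $\mathcal V(s):=|\{x:\omega(x)<s\}|$.

**Theorem 4.1 (Stability without a smoothness prior).**

1. *If $\omega>0$ almost everywhere, the inverse problem is unconditionally stable.*
2. *If $\mathcal V(s)\le Cs^\kappa$ for some $\kappa>0$, there are $C,\alpha>0$ such that*
$$\|c-c_\star\|_{L^1}\le C\,\mathcal D(c)^\alpha\qquad\text{for every }c\in\mathcal C.$$

*Proof.* Let $\mathcal D(c)\le\varepsilon$, and let $\eta=C\varepsilon^{\alpha_0}$ be the bound of Proposition 3.1. We may assume $0<\eta\le1$. Write $u^j=u_c^j(T)$ and fix $\sqrt\eta\le r\le1$.

For $x_0\in\Omega$, consider the coefficient $c(x_0+ry)$ on $B_4$, together with
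$$w_j(y)=\frac{u^j(x_0+ry)-g^j(x_0)}r,\qquad v_j=\nabla g^j(x_0),\qquad a_j=H_c^j(x_0,T).$$
Let $\delta(x_0)$ be the sum over $j$ of the left side of (3.4). Fubini's theorem, (3.3), and Proposition 3.1 bound the integrals over $x_0$ of its three terms by $C(\eta/r+r)$, $Cr$, and $C(\eta+r)$. Hence $\int\delta\le Cr$.

Apply Theorem 3.2 wherever $\delta(x_0)\le1$ and $\omega(x_0)\ge r^{1/4}$. By Jensen's inequality, its bound integrates to at most $Cr^{1/8}$. The remaining centers have measure at most $Cr+\mathcal V(r^{1/4})$, and on them we use Cauchy–Schwarz and (3.3). Two points at distance at most $r$ both lie in $B_r(x_0)$ for a set of centers of measure at least $|B_{r/2}|$. Integrating over $x_0$ therefore yields
$$\operatorname{osc}_r(c)+\sum_j\|\nabla u^j-\nabla g^j\|_{L^1}\le C\sigma(r),\qquad\sigma(r):=r^{1/8}+\mathcal V(r^{1/4})^{1/2}.\tag{4.1}$$

Now apply Lemma 3.3 to (3.5), using (4.1) at scale $\sqrt\eta$ for $V$ and at scale $r$ for the oscillation. Since $\omega\le\sum_j|\nabla g^j|^2$, for every $s>0$,
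$$\|c-c_\star\|_{L^1}\le C\mathcal V(s)+\frac Cs\Big(\frac{\sigma(\sqrt\eta)}r+\sigma(r)\Big).$$
For part (1), let $\eta\to0$, then $r\to0$, then $s\to0$. In part (2), $\sigma(r)\le Cr^\beta$ for some $\beta\in(0,1)$, and we take $r=\eta^{\beta/4}$ and $s=\eta^{\beta^2/8}$. ∎

Part (2) turns the training loss into an error bound. Suppose the observations have $L^2$ error at most $\delta_{\rm obs}$, and let $F(c)=\frac12\sum_j\|\rho^j_c-\rho^{{\rm obs},j}\|_{L^2}^2$. Then
$$\|c-c_\star\|_{L^2}\le C\big(\sqrt{F(c)}+\delta_{\rm obs}\big)^{\alpha/2}\qquad(c\in\mathcal C),$$
whatever parameterization or differentiation method produced $c$.

### 4.2. Stability from a Single Instance in Two Dimensions

A single flow can supply three directions by turning over time. The difficulty is that the turning must hold for $u_c$, which is not known to be close to $\phi_\star$ before time $T$. The following condition on the data forces it. Let $d=2$, and define
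$$Z:=\nabla^\perp g\cdot\nabla,\qquad\ell_0:=\log\rho_\star(T),\qquad\ell_1:=\partial_t\log\rho_\star(T),$$
$$\mathcal W:=Z\ell_0\,Z^2\ell_1-Z\ell_1\,Z^2\ell_0.$$
Thus $\mathcal W\ne0$ says that $(\ell_0,\ell_1)$, followed along a level curve of $g$, traces a curve with nonzero curvature.

**Theorem 4.2 (One turning flow suffices).** *If $d=2$, $N=1$, and $\mathcal W\ne0$ almost everywhere, the inverse problem is unconditionally stable.*

The proof shows that $\mathcal W=0$ almost everywhere on the set where a weak limit of the flows fails to turn. Theorem 3.2 then applies at almost every point, to three different times. The argument uses compactness and gives no rate; see appendix C.

### 4.3. Existence of Nondegenerate Instances

**Proposition 4.3.** *Let $c_\star$ be real analytic, and let $T,\gamma_I,\gamma_T>0$ be arbitrary. There are $N=d(d+1)/2$ instances satisfying Assumption 2.1 and the hypothesis of Theorem 4.1(2). If $d=2$, there is also one instance satisfying Assumption 2.1 and the hypothesis of Theorem 4.2.*

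For analytic equilibria, each hypothesis needs to be checked at only one point. Appendix D does this for small perturbations of the uniform density.

## 5. Twinned Mobilities

Let $d=2$, and let $e$ be a unit vector parallel to a lattice vector. An instance is *planar in direction $e$* if $(c_\star,\rho_\star,\phi_\star,\mu_0,\mu_1)$ depends on $x$ only through $e\cdot x$. We denote the one-dimensional profiles by bars.

**Lemma 5.1 (Twin identity).** *Let the instance be planar in direction $e$. Suppose that $X=e\cdot x+z$, with $z$ periodic and Lipschitz, and that $\kappa$ satisfies*
$$\nabla\cdot(\kappa\nabla X)=0,\qquad\kappa|\nabla X|^2=1,\qquad c:=\kappa\,\bar c(X)\in\mathcal C.\tag{5.1}$$
*Then $\|\rho_c-\rho_\star\|_{L^1(\Omega\times(0,T))}\le C\|z\|_\infty^{1/2}$. If also $\bar\mu_i(X)=\mu_i$ for $i=0,1$, then $\|\rho_c-\rho_\star\|_\infty\le C\|z\|_\infty$.*

*Proof.* Set $\varrho=\bar\rho(X,t)$, $\psi=\bar\phi(X,t)$, and $\tilde m=-c\varrho\nabla\psi$. For every smooth periodic profile $\beta$, (5.1) gives
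$$\nabla\cdot\big(\beta(X)\kappa\nabla X\big)=\beta'(X).$$
Taking $\beta'=\bar\rho-1$ shows that $\varrho(t)$ has unit mass. Taking $\beta=\bar c\bar\rho\bar\phi'$ shows that $(\varrho,\tilde m)$ solves the continuity equation. In Lemma 2.3 we have $R=0$ and $S=\gamma_T\log(\mu_1/\bar\mu_1(X))=O(\|z\|_\infty)$.

If $\bar\mu_i(X)=\mu_i$, then $S=0$ and $(\varrho,\tilde m)$ is feasible with $\mathcal G=0$, so $\rho_c=\varrho$. In general, for small $\|z\|_\infty$, the pair $(\varrho+\mu_0-\varrho(0),\tilde m)$ is feasible and has $\mathcal G\le C\|z\|_\infty^2$. By (2.3), the minimizer has $\mathcal G\le C\|z\|_\infty$. Pinsker's inequality and $\|\varrho-\rho_\star\|_\infty\le C\|z\|_\infty$ finish the proof. ∎

We solve (5.1) through the two-well problem of martensite theory. Müller and Šverák [22] proved the following. Let $K=SO(2)A\cup SO(2)B$ with $\det A=\det B=1$, and let $F$ lie in the interior of the convex hull of $K$, with $\det F=1$. Then on a square there is a Lipschitz map $\Phi$ with $D\Phi\in K$ almost everywhere and $\Phi(x)=Fx$ on the boundary.

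**Theorem 5.2 (Small misfit without recovery).** *Let $d=2$ and $t_0=0$, and let $N$ be arbitrary.*

1. *Suppose all instances are planar in direction $e_1$. Let $0<s<1$ with $(1\pm s)c_\star\in\mathcal C$, and let $Q$ be a square in $\Omega$, possibly the whole period cell. There are $c_n\in\mathcal C$, equal to $c_\star$ outside $Q$, such that*
$$\mathcal D(c_n)\to0,\qquad|c_n/c_\star-1|\to s\quad\text{in }L^\infty(Q).$$
*If every $\mu_i^j$ is constant on $Q$, then $\rho^j_{c_n}\to\rho^j_\star$ uniformly.*
2. *Let $c_\star=1$, let $\nu$ be a unit lattice direction, and let $0<\vartheta<\pi/2$. Suppose each instance is planar in one of the directions $e_\pm=\cos\vartheta\,\nu\pm\sin\vartheta\,\nu^\perp$. Let $|\cos2\vartheta|<s<1$, and suppose that both numbers $\kappa_\pm=(1\pm s)/(2\sin^2\vartheta)$ lie in $[c_{\min},c_{\max}]$. Then there are $c_n\in\mathcal C$ with $\mathcal D(c_n)\to0$ and with $\|c_n-c_\star\|_{L^1}$ equal to a positive constant.*

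*Proof.* (1) Put $\lambda_\pm=\sqrt{1\pm s}$, and take the wells generated by $A_\pm=\operatorname{diag}(\lambda_\pm,\lambda_\pm^{-1})$. Identify complex numbers with conformal matrices. The map $(y_+,y_-)\mapsto y_+A_++y_-A_-$ is a real-linear isomorphism from $\mathbb C^2$ to $\mathbb R^{2\times2}$, and it sends $\{|y_+|+|y_-|\le1\}$ onto the convex hull of $K$.

Since $\lambda_-<1<\lambda_+$, the identity matrix corresponds to real $y_\pm>0$. Taking traces gives $\sum_\pm y_\pm(\lambda_\pm+\lambda_\pm^{-1})=2$, so $y_++y_-<1$. The Müller–Šverák theorem therefore applies with $F=I$.

The resulting map $\Phi$ has identity boundary values, determinant one, and bounded $(D\Phi)^{-1}$. By Ball's invertibility theorem [6], it is a bi-Lipschitz homeomorphism of $Q$. Its inverse $(X,Y)$ satisfies
$$\nabla X=\kappa^{-1/2}Oe_1,\qquad\nabla Y=\kappa^{1/2}Oe_2,\qquad O(x)\in SO(2),\quad\kappa(x)\in\{1-s,1+s\}.$$
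Hence $\kappa|\nabla X|^2=1$ and $\kappa\nabla X=(\partial_2Y,-\partial_1Y)$.

Tile $Q$ by $n^2$ rescaled copies, and set $(X,Y)=x$ and $\kappa=1$ outside $Q$. Then (5.1) holds with $\|z\|_\infty\le C/n$, and Lemma 5.1 applies. If the $\mu_i^j$ are constant on $Q$, then $\bar\mu_i^j(X)=\mu_i^j$, because $(X,Y)$ preserves $Q$.

(2) The condition on $s$ says that $\kappa_h:=\sqrt{1-s^2}/\sin2\vartheta$ lies strictly between $\kappa_-$ and $\kappa_+$. Let $\kappa$ be a periodic function of $\nu\cdot x$ with values $\kappa_\pm$ and harmonic mean $\kappa_h$. Define $X_\pm$ by
$$\nabla X_\pm=(\kappa_h/\kappa)\cos\vartheta\,\nu\pm\sin\vartheta\,\nu^\perp,\qquad X_\pm(0)=0.$$
Both fields $\kappa\nabla X_\pm$ are divergence free. In either phase,
$$\kappa|\nabla X_\pm|^2=\kappa\sin^2\vartheta+\frac{1-s^2}{4\kappa\sin^2\vartheta}=\frac{1+s}2+\frac{1-s}2=1.$$
The functions $X_\pm-e_\pm\cdot x$ are periodic and tend to zero with the period of $\kappa$. Apply Lemma 5.1 to each instance. ∎

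The $L^1$ conclusions persist for smooth mobilities. Indeed, mollifying $c_n$ makes $R$ in the proof of Lemma 5.1 bounded and small in $L^1$, and the entropy bound then makes $\iint\rho|R|$ small.

For $\vartheta\ne\pi/4$, the directions in part (2) satisfy the linearized ellipticity criterion of [4], so that criterion does not detect this instability. Adding a planar instance in a third direction restores stability by Theorem 4.1, provided each $\nabla g^j$ is nonzero almost everywhere.

## 6. Conclusion

The density misfit controls oscillations of the mobility when the observed flows use enough directions. Then unregularized fitting is stable over all bounded measurable mobilities. For unidirectional flows, twinned mobilities fit the data arbitrarily well while remaining wrong everywhere.

These results concern the continuous model and observation windows that reach the terminal time. They do not identify the cause of the failed run in [20], and we have not checked the condition $\mathcal W\ne0$ for the data used there. The optimal exponent $\alpha$, a rate in Theorem 4.2, and mesh-uniform versions for the upwind scheme remain open.

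## Appendix A. Proof of Proposition 3.1

By (3.3), we may assume that $\varepsilon>0$ is small. Write $u=u_c$, let $(\rho,m)$ minimize $f_c$, and put $\hat m=-c\rho_\star\nabla u$. The pair $(\rho_\star,\hat m)$ is feasible by (3.1). We use Lemma 2.3 with $\varrho=\rho_\star$, writing $R_\psi,S_\psi$ for its residuals. The symbols $W_1,W_2$ denote Wasserstein distances.

**Step 1: the endpoints.** By Chebyshev's inequality, there is $a\in[t_0,t_1]$ with
$$\|\rho(a)-\rho_\star(a)\|_{L^1}\le C\varepsilon,\qquad\int\rho(a)\log\rho(a)\le C.$$
The kinetic energy bound gives $W_1(\rho(t),\rho(T))\le C\sqrt{T-t}$. Averaging the triangle inequality over $t\in[T-\varepsilon^{2/3},T]$ gives $W_1(\rho(T),\rho_\star(T))\le C\varepsilon^{1/3}$.

**Step 2: a lower bound on the optimal cost.** The function $u$ is bounded in $W^{1,p}(\Omega\times(0,T))$. For $M\ge1$, Lipschitz truncation [13] gives $\psi$ with $\|\psi\|_{W^{1,\infty}}\le CM$ and $|\{\psi\ne u\}|\le CM^{-p}$. Hölder's inequality then yields
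$$\mathcal G(\rho_\star,\hat m)=\frac12\iint c\rho_\star|\nabla\psi-\nabla u|^2\le CM^{2-p}.$$
Also, $|R_\psi|\le CM^2$ and $S_\psi$ is $CM$-Lipschitz. Subtracting the identities (2.3) for the two pairs gives
$$f_c^a(\rho,m)\ge f_c^a(\rho_\star,\hat m)-C\big(M^2\varepsilon+M\varepsilon^{1/3}+M^{2-p}\big).$$
We take $M=\varepsilon^{-1/6}$.

**Step 3: near-optimality of $\rho_\star$.** Let $(\rho',m')$ be a feasible pair equal to $(\rho_\star,\hat m)$ on $[0,t_2]$. Build a competitor that follows $(\rho,m)$ up to time $a$, then the $W_2$ geodesic from $\rho(a)$ to $\rho_\star(a+\sqrt\varepsilon)$ for a time $\sqrt\varepsilon$, and then $(\rho',m')$.

The squared length of this geodesic is at most $C\varepsilon$. Entropy is convex along $W_2$ geodesics on the flat torus [9], so the middle segment costs at most $C\sqrt\varepsilon$. Optimality of $(\rho,m)$ gives $f_c^a(\rho,m)\le f_c^a(\rho',m')+C\sqrt\varepsilon$. With Step 2, we obtain
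$$f_c^a(\rho',m')\ge f_c^a(\rho_\star,\hat m)-\eta,\qquad\eta:=C\varepsilon^{\min(1,p-2)/6}.\tag{A.1}$$

**Step 4: first variation.** Let $\xi$ be a mean-zero function on $\Omega$ with $|\xi|\le1$. Let $\chi(t)\in[0,1]$ vanish on $[0,t_2]$, with $|\chi'|\le1/h$ and $h\le1$. For small $s>0$, take
$$\rho'=\rho_\star+s\chi\xi,\qquad m'=\hat m-s\chi'\nabla\Delta^{-1}\xi.$$
Use (2.3) with $\psi=u$. Now $\mathcal G(\rho_\star,\hat m)=0$ and $\mathcal G(\rho',m')\le Cs^2/h^2$. Choosing $s=h\sqrt\eta$ in (A.1) gives
$$\iint\chi\xi R_u+\chi(T)\int\xi S_u\le C\sqrt\eta/h.$$

By (3.3), $R_u$ is bounded and Lipschitz in time with values in $L^1$. For $t\in J$, let $\chi$ be a tent of half-width $h$ whose support lies in $J$ and contains $t$. This gives $\int\xi R_u(t)\le C(\sqrt\eta/h^2+h)$. The ramp $\chi=(1-(T-t)/h)^+$ gives $\int\xi S_u\le C(\sqrt\eta/h+h)$.

Set $h=\eta^{1/6}$ and take the supremum over $\xi$. The mean-zero functions $c|\nabla u|^2-H_c=2(R_u-\int R_u)$ and $u(T)-g=S_u$ then have $L^1$ norm at most $C\eta^{1/6}$. Interpolating with the $L^p$ bound on $u(T)-g$ completes the proof. ∎

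## Appendix B. Proof of Theorem 3.2

We use Caccioppoli's inequality
$$\|\nabla w\|_{L^2(B_3)}\le C\big(\|w\|_{L^2(B_4)}+\|\nabla\cdot(c\nabla w)\|_{L^2(B_4)}\big).$$
Put $\eta=\delta/\omega_0^2$. If $\eta$ exceeds a fixed small constant, this inequality already gives the claim. We therefore assume that $\eta>0$ is small.

**Step 1: assembling a map.** Testing the definition of $\omega$ on rank-one matrices gives $P:=\sum_jv_j\otimes v_j\succeq\omega_0I$. Define
$$U:=P^{-1}\sum_jw_jv_j,\qquad F_i:=\nabla\cdot(c\nabla U_i),\qquad G:=c\,DU\,DU^\top.$$
Both $U-x$ and $F$ have $L^2(B_4)$ norm at most $C\delta/\omega_0$. Caccioppoli's inequality, applied to $U_i$ and to $w_j-v_j\cdot U$, gives
$$\|DU\|_{L^2(B_3)}\le C,\qquad\|\nabla w_j-DU^\top v_j\|_{L^2(B_3)}\le C\delta/\omega_0.\tag{B.1}$$
Hence $\|Gv_j\cdot v_j-a_j\|_{L^1(B_3)}\le C\delta/\omega_0$. Let $A$ be the mean of $G$ on $B_3$. The same bound holds for $(G-A)v_j\cdot v_j$, so
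$$\|G-A\|_{L^1(B_3)}\le C\eta.\tag{B.2}$$

Fix $\theta\in C_c^\infty(B_2)$ with $0\le\theta\le1$ and $\theta=1$ on $B_1$. Integration by parts gives $\int\theta(DU-I)=O(\eta)$. Jensen's inequality, (B.1), and (B.2) then give $\frac12c_{\min}I\preceq A\preceq CI$.

**Step 2: $U$ nearly preserves measure.** Let $\nu=U_\#(\theta\,dx)$. We claim that
$$\|\nu-\theta\,dx\|_{\rm TV}\le C\sqrt\eta.\tag{B.3}$$
We use the chain-rule computation that underlies harmonic morphisms [14]. We then combine positivity with a weak-type bound, as in Allard's strong constancy lemma [2] and in [10].

For $\varphi\in C_c^\infty(\mathbb R^d)$, test the equation for $U_i$ with $\theta\,\partial_i\varphi(U)$ and sum over $i$:
$$\int\theta\,G:\nabla^2\varphi(U)=-\int(\theta F+c\,DU\,\nabla\theta)\cdot\nabla\varphi(U).$$
In the sense of distributions, this reads
$$A:\nabla^2\nu=\operatorname{div}\operatorname{div}E+\operatorname{div}\beta,$$
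where $E=U_\#(\theta(A-G)\,dx)$ and $\beta=U_\#((\theta F+c\,DU\,\nabla\theta)\,dx)$. Their total variations are at most $C\eta$ and $C$, respectively.

Put $s=\sqrt\eta$, and let $\Gamma$ be the kernel with Fourier transform $(1+s^2A\xi\cdot\xi)^{-1}$. It is a linearly rescaled Bessel kernel, hence a probability density with $\|\nabla\Gamma\|_{L^1}\le C/s$ and $\int|x|\Gamma\le Cs$. Since $\nu=\Gamma*(\nu-s^2A:\nabla^2\nu)$, we have $\nu-\theta=h_1+h_2$ with
$$h_1=\Gamma*(\nu-\theta)+(\Gamma*\theta-\theta)-s^2\operatorname{div}(\Gamma*\beta),\qquad h_2=-s^2\operatorname{div}\operatorname{div}(\Gamma*E).$$
The first term of $h_1$ has $L^1$ norm at most $\|\nabla\Gamma\|_{L^1}\int\theta|U-x|\le C\eta/s$. Thus $\|h_1\|_{L^1}\le Cs$.

Mollify at a scale $\tau\le1$, indicated by a superscript. The multipliers $s^2\xi_i\xi_k/(1+s^2A\xi\cdot\xi)$ satisfy the Mikhlin–Hörmander conditions uniformly in $s$, so they are uniformly of weak type $(1,1)$. Hence $|\{|h_2^\tau|>s\}|\le C\eta/s=Cs$. Because $\nu^\tau\ge0$,
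$$(\theta^\tau-\nu^\tau)^+\le|h_1^\tau|+\min(|h_2^\tau|,\theta^\tau),$$
and the right side has integral at most $Cs$. The functions $\theta^\tau$ and $\nu^\tau$ have equal mass, so $\|\theta^\tau-\nu^\tau\|_{L^1}\le Cs$. Letting $\tau\to0$ proves (B.3).

**Step 3: a lower bound on the Jacobian.** Put $\lambda=|\det DU|$. Up to a null set, $\{\lambda<1\}\cap B_2$ is a countable union $K$ of compact sets on each of which $U$ is Lipschitz. The area formula holds on $K$ [13]. Therefore
$$\int_K\theta\le\nu(U(K))\le\int_{U(K)}\theta+Cs\le\int_K\theta(U)\lambda+Cs\le\int_K\theta\lambda+Cs.$$
The last step uses $\lambda<1$ and $|\theta(U)-\theta|\le C|U-x|$. Thus $\int\theta(1-\lambda)^+\le C\sqrt\eta$.

**Step 4: the energy identity.** Testing the equation for $U_i$ with $\theta(U_i-x_i)$ gives $\int\theta c\,DU:(DU-I)=O(\eta)$. By the arithmetic–geometric mean inequality,
$$d-|DU|^2\le d(1-\lambda^{2/d})\le2d(1-\lambda)^+.$$
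Since $|DU-I|^2=2DU:(DU-I)+d-|DU|^2$, we obtain $\int\theta c|DU-I|^2\le C\sqrt\eta$.

Now (B.1) gives the bound on $\nabla w_j-v_j$, and (B.2) gives $\|cI-A\|_{L^1(B_1)}\le C\eta^{1/4}$. Take $c_0=\operatorname{tr}A/d$. ∎

## Appendix C. Proof of Theorem 4.2

We first record a locality property of rough vector fields in the plane.

**Lemma C.1.** *On an open subset of the plane, let $b$ and $\nabla\cdot b$ be bounded, and let $b\cdot\nabla g$ be bounded below by a positive constant. Suppose that $w,q\in H^1$ satisfy $b\cdot\nabla w=q\,b\cdot\nabla g$. Then $Zq=0$ almost everywhere on $\{Zw=0\}$.*

*Proof.* The claim is local. Choose smooth coordinates $y$ centered at a given point, with $y_1=g$ up to a constant. Then $Z$ is a nonzero multiple of $\partial_{y_2}$. The transformed field $b$ is bounded, has bounded divergence, and satisfies $b_1\ge1/C$.

Mollify $b$ to $b^\tau$, and solve $\nabla\cdot(\sigma^\tau b^\tau)=0$ by characteristics, with $\sigma^\tau=1$ on $\{y_1=0\}$. From a fixed small square, all characteristics reach this line in bounded time without leaving the chart. Hence $1/C\le\sigma^\tau\le C$ on that square. A weak-* limit $\sigma$ obeys the same bounds and $\nabla\cdot(\sigma b)=0$.

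Thus $\sigma b=(\partial_2Y,-\partial_1Y)$, with $Y$ Lipschitz and $\partial_2Y\ge1/C$. The coordinates $z=(y_1,Y)$ are bi-Lipschitz, and $b\cdot\nabla Y=0$. In these coordinates the hypothesis reads $\partial_{z_1}w=q$, and $Z$ is a nonzero multiple of $\partial_{z_2}$.

It follows that $\partial_{z_1}(\partial_{z_2}w)=\partial_{z_2}q\in L^2$. So $\partial_{z_2}w$ is absolutely continuous on almost every $z_1$-line, and its derivative $\partial_{z_2}q$ vanishes almost everywhere on its zero set. ∎

Let $\mathcal D(c_n)\to0$ and write $u_n=u_{c_n}$. It suffices to find a subsequence converging to $c_\star$. The set $\Omega'=\{\nabla g\ne0\}$ has full measure, because $\mathcal W$ vanishes outside it.

**Step 1: weak limits.** By (3.3) and $p>2$, along a subsequence $u_n\to u$ and $H_{c_n}\to H$ uniformly, together with all time derivatives. The limits are smooth in time with values in $W^{1,p}$, and
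$$H=2(\partial_tu+\gamma_I\log\rho_\star)+k(t).\tag{C.1}$$
Proposition 3.1 gives $u(T)=g$ and $c_n|\nabla u_n|^2\to H$ in $C(J;L^1)$. This sequence is bounded in $C^2(J;L^1)$, so it also converges in $C^1(J;L^1)$.

Put $w=\partial_tu(T)$, $a=H(T)$, and $a_1=\partial_tH(T)$. Let $b$ be a weak $L^2$ limit of $c_n\nabla u_n(T)$. These fluxes have divergences bounded in $L^2$, so integration by parts lets us pass to the limit in their products with $\nabla u_n(T)$ and $\nabla\partial_tu_n(T)$:
$$b\cdot\nabla g=a,\qquad2\,b\cdot\nabla w=a_1.$$
Weak lower semicontinuity gives $a\ge c_{\min}|\nabla g|^2$ and $|b|^2\le c_{\max}a$. Since $a$ is continuous, $b$ is bounded. By (3.2), so is $\nabla\cdot b=\ell_1-b\cdot\nabla\ell_0$. Hence Lemma C.1 applies locally in $\Omega'$, with $q=a_1/(2a)\in W^{1,p}_{\rm loc}(\Omega')$.

**Step 2: the limiting flow turns almost everywhere.** Let
$$\mathcal N=\{x\in\Omega':\ Z\partial_tu(T)=Z\partial_t^2u(T)=0\}.$$
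Almost everywhere on $\mathcal N$, Lemma C.1 gives $Zq=0$, while (C.1) gives $Za=2\gamma_IZ\ell_0$ and $Za_1=2\gamma_IZ\ell_1$. Applying $Z$ to $a_1=2qa$ yields
$$Z\ell_1-2qZ\ell_0=0\quad\text{a.e. on }\mathcal N.$$
The left side is a Sobolev function, so its gradient also vanishes almost everywhere on $\mathcal N$. Using $Zq=0$ again, we get $Z^2\ell_1-2qZ^2\ell_0=0$ there. The two identities force $\mathcal W=0$ almost everywhere on $\mathcal N$. Thus $|\mathcal N|=0$.

Since $\nabla u\in C^3(J;L^2)$, the curve $t\mapsto\nabla u(x_0,t)$ is $C^2$ for almost every $x_0$. For such $x_0\in\Omega'\setminus\mathcal N$, it is nonzero near $T$, and its direction is continuous and nonconstant there. So there are three rational times $\tau_1,\tau_2,\tau_3\in J$ at which its values are pairwise linearly independent. Set $\tau_4=T$.

**Step 3: strong convergence.** Almost every $x_0$ is a point of differentiability of $u(t)$ for all rational $t$, because $p>2$. At such a point, apply Theorem 3.2 to the coefficient $c_n(x_0+ry)$ and to
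$$w_j(y)=\frac{u_n(x_0+ry,\tau_j)-u(x_0,\tau_j)}r,\qquad v_j=\nabla u(x_0,\tau_j),\qquad a_j=H(x_0,\tau_j).$$
The first and third terms of (3.4) tend to zero as $n\to\infty$ and then $r\to0$. The second is at most $Cr^{1-2/p}$ by (3.3). Writing $\langle\cdot\rangle_r$ for the mean over $B_r(x_0)$, we obtain
$$\lim_{r\to0}\limsup_{n\to\infty}\big\langle|c_n-\langle c_n\rangle_r|+|\nabla u_n(T)-\nabla g|\big\rangle_r=0.$$

Pass to a subsequence along which $c_n\rightharpoonup c_\infty$ and $|c_n-c_\infty|+|\nabla u_n(T)-\nabla g|\rightharpoonup\Lambda$ in $L^2$. The last display gives $\Lambda=0$ at almost every common Lebesgue point of $\Lambda$ and $c_\infty$. Hence $c_n\to c_\infty$ and $\nabla u_n(T)\to\nabla g$ in $L^1$.

**Step 4: identification.** Passing to the limit in (3.5) gives $\nabla\cdot((c_\infty-c_\star)\rho_\star(T)\nabla g)=0$. Lemma 3.3, with $V=0$ and $r\to0$, gives $c_\infty=c_\star$ almost everywhere. ∎

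## Appendix D. Proof of Proposition 4.3

Let $\mathcal L=-\nabla\cdot(c_\star\nabla)$, and let $\mathcal E$ be the span of its nonconstant eigenfunctions. These functions are analytic, and $\mathcal E$ is dense among smooth mean-zero functions in every $C^k$ norm. Hence $\mathcal E$ realizes every finite jet at a fixed point $x_0$.

Given $g_0,\varrho_0\in\mathcal E$, solve the finite-dimensional linear system
$$\partial_t\varrho=-\mathcal L\psi,\qquad\partial_t\psi=-\gamma_I\varrho,\qquad(\varrho,\psi)(T)=(\varrho_0,g_0).$$
For small $s>0$, set $\mu_0=1+s\varrho(0)$ and $\mu_1=1+s(\varrho_0-g_0/\gamma_T)$.

**Step 1: a smooth equilibrium.** Following Lions' elliptic reformulation (see [23]), substitute $\rho=\exp((\frac12c_\star|\nabla\phi|^2-\partial_t\phi)/\gamma_I)$ into the other three equations of (2.2). This defines an analytic map of $\phi\in C^{5,1/2}$ into $C^{3,1/2}\times C^{4,1/2}\times C^{4,1/2}$. Its derivative at $s=0$, $\phi=0$ is
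$$\varphi\mapsto\big(-\gamma_I^{-1}\partial_t^2\varphi+\mathcal L\varphi,\ \ -\gamma_I^{-1}\partial_t\varphi(0),\ \ \varphi(T)+\gamma_T\gamma_I^{-1}\partial_t\varphi(T)\big).$$
This is a coercive Neumann–Robin problem, hence an isomorphism by Schauder theory. The implicit function theorem gives a solution with $\phi_\star=s\psi+O(s^2)$ and $\log\rho_\star=s\varrho+O(s^2)$ in $C^4$.

Now use the parameter trick [3]: translate $c_\star,\mu_0,\mu_1$ by $y$. The solution depends analytically on $y$, and by local uniqueness it equals $\phi_\star(\cdot+y,\cdot)$. Thus $\phi_\star$ and its derivatives up to order five are analytic in $x$. Solving the equation for $\partial_t^2\phi_\star$ then gives smoothness in $t$. So Assumption 2.1 holds, and $g,\ell_0,\ell_1$ are analytic.

**Step 2: multiple instances.** Choose the $g_0^j$ so that their gradients at $x_0$ are the vectors $e_i$ and $e_i+e_k$, $i<k$. Let $D(x)$ be the determinant of the map $A\mapsto(A\nabla g^j\cdot\nabla g^j)_j$ on symmetric matrices. For small $s$, this analytic function is nonzero at $x_0$, and $\omega\ge|D|/C$. A nonzero analytic function on the torus satisfies $|\{|D|<t\}|\le Ct^\kappa$ for some $\kappa>0$. This is the hypothesis of Theorem 4.1(2).

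**Step 3: a single instance.** Let $d=2$ and $Z_0=\nabla^\perp g_0\cdot\nabla$. Choose the third-order jet of $g_0$ so that $Z_0\mathcal Lg_0(x_0)\ne0$. Choose $\varrho_0$ with $\nabla\varrho_0(x_0)=0$ and $\nabla^2\varrho_0(x_0)=I$. Since $\ell_0=s\varrho_0+O(s^2)$ and $\ell_1=-s\mathcal Lg_0+O(s^2)$,
$$\mathcal W(x_0)=s^5|\nabla g_0(x_0)|^2\,Z_0\mathcal Lg_0(x_0)+O(s^6).$$
For small $s$, the analytic function $\mathcal W$ is therefore nonzero almost everywhere. ∎

## References

[1] G. Alessandrini, *An identification problem for an elliptic equation in two variables*, Ann. Mat. Pura Appl., 145 (1986).

[2] W. K. Allard, *An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled*, Proc. Sympos. Pure Math., 44 (1986).

[3] S. Angenent, *Nonlinear analytic semiflows*, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990).

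[4] G. Bal, *Hybrid inverse problems and redundant systems of partial differential equations*, arXiv:1210.0265.

[5] G. Bal, E. Bonnetier, F. Monard, and F. Triki, *Inverse diffusion from knowledge of power densities*, arXiv:1110.4577.

[6] J. M. Ball, *Global invertibility of Sobolev functions and the interpenetration of matter*, Proc. Roy. Soc. Edinburgh Sect. A, 88 (1981).

[7] J.-D. Benamou, G. Carlier, and F. Santambrogio, *Variational mean field games*, in Active Particles, Volume 1, Birkhäuser, 2017.

[8] M. Briane, G. W. Milton, and V. Nesi, *Change of sign of the corrector's determinant for homogenization in three-dimensional conductivity*, Arch. Ration. Mech. Anal., 173 (2004).

[9] D. Cordero-Erausquin, R. J. McCann, and M. Schmuckenschläger, *A Riemannian interpolation inequality à la Borell, Brascamp and Lieb*, Invent. Math., 146 (2001).

[10] G. De Philippis and F. Rindler, *On the structure of $\mathcal A$-free measures and applications*, Ann. of Math., 184 (2016).

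[11] L. Ding, W. Li, S. Osher, and W. Yin, *A mean field game inverse problem*, J. Sci. Comput., 92 (2022).

[12] R. J. DiPerna and P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math., 98 (1989).

[13] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[14] B. Fuglede, *Harmonic morphisms between Riemannian manifolds*, Ann. Inst. Fourier, 28 (1978).

[15] O. Imanuvilov, H. Liu, and M. Yamamoto, *Lipschitz stability for determination of states and inverse source problem for the mean field game equations*, Inverse Probl. Imaging, 18 (2024).

[16] M. V. Klibanov, *A coefficient inverse problem for the mean field games system*, arXiv:2306.03349.

[17] P. Kuchment and D. Steinhauer, *Stabilizing inverse problems by internal data*, Inverse Problems, 28 (2012).

[18] H. Liu and C. W. K. Lo, *Simultaneously decoding the unknown stationary state and function parameters for mean field games*, arXiv:2501.11955.

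[19] H. Liu, C. Mou, and S. Zhang, *Inverse problems for mean field games*, Inverse Problems, 39 (2023).

[20] S. Liu, Y. T. Chow, and S. Wu Fung, *Truncated differentiation through primal-dual solvers for inverse potential mean-field games*, arXiv:2608.00217.

[21] N. G. Meyers, *An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations*, Ann. Scuola Norm. Sup. Pisa, 17 (1963).

[22] S. Müller and V. Šverák, *Convex integration with constraints and applications to phase transitions and partial differential equations*, J. Eur. Math. Soc., 1 (1999), pp. 393–422.

[23] S. Muñoz, *Classical and weak solutions to local first-order mean field games through elliptic regularity*, Ann. Inst. H. Poincaré C, 39 (2022).

[24] F. Murat, *Contre-exemples pour divers problèmes où le contrôle intervient dans les coefficients*, Ann. Mat. Pura Appl., 112 (1977).

[25] J. Yu, Q. Xiao, T. Chen, and R. Lai, *A bilevel optimization method for inverse mean-field games*, Inverse Problems, 40 (2024).
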